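# GENETIC PROGRAMMING WITH INTEGER STRAIGHT LINE PROGRAMS IS A UNIVERSAL LEARNER: RANDOM INITIALIZATION AND MUTATION SUFFICE

Claude

*Autonomous unpublished manuscript*

We study a mutation-only form of the Genetic Programming approach based on straight line programs (slp's) due to Alonso, Montaña, Puente and Borges. Programs are initialized uniformly at random over addition, subtraction, multiplication and protected integer division, with one integer variable and a range of integer constants. Fitness is the mean square error on a fixed sample. A mutation is kept if it falls on non-effective code or strictly lowers the error. We prove that this algorithm predicts as well as any given polynomial time learning algorithm, up to an inverse polynomial error, when its parameters are suitable polynomials in the resources of that algorithm. We assume that the labels are polynomially bounded integers and that the sample never gives two labels to one input. In particular, with inputs coded as integers, it learns every Boolean class that is PAC learnable in polynomial time. No instruction is set in advance or shielded from mutation. The exponents are far too large for practice, and crossover is not covered.

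*Keywords*: Genetic programming; slp; symbolic regression; universal learning; non-effective code.

## 1. Introduction

Genetic Programming (GP) is meant to be a domain independent method: random programs, blind variation and selection by error should produce a good predictor with no help from a designer [1]. Alonso, Montaña, Puente and Borges [2] proposed straight line programs (slp's) as the evolving structure. They reported good results on symbolic regression, and they bounded the Vapnik-Chervonenkis dimension of families of slp's by means of a universal slp. Such a bound shows that a program which fits a large sample will generalize. It leaves open whether evolution finds that program. Which learning problems can GP with slp's solve in polynomial time?

Rigorous running time results for GP concern particular targets; see the survey [3]. They include linear functions with a fixed program structure [4], and conjunctions and disjunctions for trees [5,6]. For Cartesian GP, whose representation is close to slp's, they include conjunctions and the Max problem [7,8]. For parity, exponential lower bounds are known in certain settings [5,7].

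General simulation theorems exist in neighbouring models, and they rely on a designed component. Feldman [9,10] simulates statistical query algorithms in Valiant's model of evolvability [11], using a mutation operator built from the simulated algorithm. Meyerson, Qiu and Miikkulainen [12] obtain arbitrary offspring distributions from simple operators applied to designed parents. Abbe and Sandon [13] and Abbe et al. [14] simulate every efficient learner by gradient descent from a designed initial network. The closest result is that of Goel, Kakade, Kalai and Zhang [15], who use random initialization and restarts. Their network repeats a constant number of shared weights throughout a prescribed architecture, and only a separate memory layer is trained.

This paper shows that GP with slp's needs no such component. With the random initialization, the mutation and the fitness of [2], it matches every efficient learning algorithm at polynomial cost. To our knowledge no result of this kind was known for a GP system. The precise setting is as follows.

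- Arithmetic is over the integers, with a polynomial limit on bit length. The input is one integer and the labels are polynomially bounded.
- The constants are $0,\dots,q$, where $q$ is polynomially larger than the program length.
- There is no crossover. Mutations of non-effective code are always kept, and other mutations only when they strictly improve fitness.
- Equal inputs in the sample must carry equal labels.

The proof shows that an initial individual ends, with inverse polynomial probability, in a certain block of constantly many instructions. This use of chance goes back to Levin [16] and is also made in [15]. An slp has no loops, so the block cannot run a learning algorithm itself. It shapes the fitness so that evolution assembles the algorithm, piece by piece, out of drifting non-effective code.

Three further ideas are borrowed. Forcing local search along a prescribed path comes from the theory of PLS-completeness [17]. Protecting a circuit by redundancy and random masks comes from cryptography [18]. Recovering examples from empirical averages is done in [14].

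The paper is organized as follows. Section 2 fixes the data structure and section 3 describes the algorithm. Section 4 states and proves the main theorem. Section 5 contains conclusions and open questions.

## 2. Straight Line Programs over the Integers

Let $F=\{+,-,*,//\}$, where $a//b=\lfloor a/b\rfloor$ for $b\neq0$ and $a//0=1$. Let $T=\{x,0,1,\dots,q\}$. An *slp* of length $L$ is a sequence $\Gamma=\{u_1,\dots,u_L\}$ of instructions

$$u_i:=f(\alpha,\alpha'),\qquad f\in F,\quad \alpha,\alpha'\in T\cup\{u_1,\dots,u_{i-1}\}.$$

Its semantic function $\Phi_\Gamma$ is the function of $x$ computed by $u_L$.

Terminals and instructions are called *nodes*. The two argument places of an instruction are its *wires*, and the node occupying a place is the *target* of that wire. The word *constant* refers to the nodes $0,\dots,q$. Every wire admits $q+1$ constant targets and at most $L$ others.

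An instruction is *effective* if it is $u_L$ or can be reached from $u_L$ along wires. Otherwise it is non-effective, or *free*. We say that $\Gamma$ *overflows* at $x$ if some effective instruction has absolute value at least $2^q$ there.

**Remark 2.1.** Call a function of several integers *bounded* if it is computed from its arguments and the constants by an slp whose length is an absolute constant. Writing $[\cdot]$ for a truth value, we have

$$[a=0]=0//a,\qquad [a<0]=0-(a//(a*a+1)),$$

and $a\bmod b=a-b*(a//b)$ for $b>0$. Hence every fixed loop-free combination of arithmetic, comparisons and case distinctions is bounded.

## 3. GP with slp's and Mutation for Symbolic Regression

Fix a size parameter $t$. Let $X=\{0,\dots,2^t-1\}$ and $Y=\{0,\dots,t\}$, and let $\mathcal D$ be an unknown probability measure on $X\times Y$. We receive an i.i.d. sample $z=(x_i,y_i)_{1\le i\le m}$. It is *consistent* if $x_i=x_j$ implies $y_i=y_j$. The error and the empirical error of a function $h$ are

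$$\varepsilon(h)=\mathbb E_{\mathcal D}(h(x)-y)^2,\qquad \varepsilon_z(h)=\frac1m\sum_{i=1}^m(h(x_i)-y_i)^2 .$$

The algorithm $GP(L,q,N)$ is the following.

```
generate N independent random slp's of length L
repeat N times
    for each individual do
        apply one mutation
        keep it if the mutated instruction is non-effective
            or the fitness strictly decreases
return an individual of least fitness
```

### 3.1. *The initial population*

In each instruction, the function and the two targets are chosen independently and uniformly among the admissible ones.

### 3.2. *Fitness function*

The fitness of $\Gamma$ is $\varepsilon_z(\Phi_\Gamma)$, or $+\infty$ if $\Gamma$ overflows at a sample point. The algorithm therefore uses a number of bit operations polynomial in $t,m,L,q,N$. The returned individual defines a predictor $\hat h:X\to Y$. Its value is $\Phi_\Gamma(x)$ clipped to $[0,t]$, or $0$ in case of overflow.

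### 3.3. *Mutation*

We use the operator of [2, Definition 3.3] with uniform choices. One of the $2L$ wires is selected, and its target is replaced by a different admissible one.

**Remark 3.1.** For the analysis we insert idle steps. In one *step*, choose a wire with probability proportional to $n/(n-1)$, where $n$ is its number of admissible targets. Then choose one of the $n$ targets uniformly. The pair is called a *proposal*.

Deleting the steps that propose the current target gives exactly the original process. Since fitness never increases, a fitness reached within some number of steps is reached within as many generations. Proposals are i.i.d. The probabilities of the wires are at least $1/(4L)$ and within a factor $2$ of each other.

## 4. Learning Power of GP with slp's

Fix a universal Turing machine $U$ with polynomial overhead. It receives its inputs on separate tapes, with integers in binary.

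**Definition 4.1.** A *$t$-learner* is a program $\pi$ for $U$ with at most $\log_2t$ bits. For $z'\in(X\times Y)^t$ and $\omega\in\{0,1\}^t$, let $h_{\pi,z',\omega}(x)$ be the output of $U$ on $(\pi,z',\omega,x)$ if it appears within $t^3$ steps and lies in $Y$. Otherwise let it be $0$. The error of $\pi$ is

$$e(\pi)=\mathbb E\,\varepsilon(h_{\pi,z',\omega}),\qquad z'\sim\mathcal D^t,\quad \omega\text{ uniform}.$$

Every polynomial time learner with predictions in $Y$, together with its size and accuracy parameters, is a $t$-learner for some $t$ polynomial in those parameters.

**Theorem 4.1. (Main Theorem)** *There are absolute constants $c_1,c_2,c_3,t_0$ with the following property. Let $t\ge t_0$ and*

$$L=t^{c_1},\qquad m=L^2,\qquad q=t^{c_2},\qquad N=t^{c_3}.$$

*Let $\mathcal D$ be any probability measure on $X\times Y$, and let $\delta$ be the probability that a sample of size $m$ is not consistent. With probability at least $1-\delta-3e^{-t}$, the predictor returned by $GP(L,q,N)$ satisfies*

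$$\varepsilon(\hat h)\le\min_\pi e(\pi)+\frac3t, \tag{1}$$

*where the minimum is over all $t$-learners. In particular $\delta=0$ whenever the label is a function of the input.*

We first describe an abstract device, the controller. We then construct a block of instructions that makes selection obey it, and determine how mutation carries out its commands. Finally we program it to run a given learner.

Throughout, $t$ is large and implied constants are absolute. Until the proof of the Main Theorem, $z$ is a fixed consistent sample. The following lemma puts learners in a convenient form.

**Lemma 4.1.** *Let $W$ be a word over a fixed alphabet that lists $t$, $\pi$, $\omega$ and, for each example in $z'$, its label and the residues of its input modulo $1,\dots,2t$. Numbers are written in unary. There are a fixed number of registers and a fixed finite list of assignments $v_i:=E(x,v_1,v_2,\dots)$, with $E$ bounded, such that the following procedure leaves $h_{\pi,z',\omega}(x)$ in a register:*

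*(i) a fixed initial sequence of assignments;*

*(ii) one assignment for each symbol of $W$, depending only on that symbol;*

*(iii) a fixed sequence of assignments, repeated a number of times that is a fixed power of $t$.*

*There are at most $J=t^{c_0}$ assignments in all, for an absolute integer $c_0\ge3$. All register values are nonnegative and have $O(J)$ bits.*

**Proof.** The residues determine the input of an example, because $\operatorname{lcm}(1,\dots,2t)\ge\binom{2t}{t}\ge2^t$. So a fixed machine with several stacks, given $W$ and the digits of $x$, can recover $z'$ by Chinese remaindering and simulate $U$ in time polynomial in $t$. We let it leave the result on one stack and then idle.

Represent each stack by an integer in a fixed base $b$. Pushing $s$, reading the top and popping are $bv+s$, $v\bmod b$ and $v//b$. By remark 2.1, one step of the machine is a fixed sequence of bounded assignments. □

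We shall store a register value $v$ as $r=v+q^4+\mu$, with a mask $\mu\in\{0,\dots,q\}$. Let $n_0\ge1$ be an absolute bound on the number of instructions needed to compute

$$r=E(x,\ r_1-q^4-\mu_1,\ r_2-q^4-\mu_2,\dots)+q^4+\mu \tag{2}$$

from $x$, the $r_i$ and constants, for every $E$ in the list. We now fix

$$\kappa=2n_0+2,\qquad \nu=2\kappa+2,\qquad D=\kappa+8,$$

$$L=J^4,\qquad B=\lfloor J^3/4\rfloor,\qquad m=L^2,\qquad q=L^{4\nu+12}.$$

A probability is called *negligible* if it is $O(q^{-1/2})$.

### 4.1. *Controllers*

A *port* is either vacant or occupied. An occupied port has a *content*, which is an integer valued function on the sample points.

**Definition 4.2.** A *controller* has a fixed number of *work ports* and a *state* made of a fixed number of words in $\{0,\dots,q^2\}$. The state records the number of completed rounds and which work ports are occupied. Initially all are vacant.

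In each round the state determines one command. The command *release* vacates a work port. The other commands fill a vacant work port with a content that must meet a request at every sample point.

| Command | Requested content | Answer |
|---|---|---|
| draw | in $\{0,\dots,q\}$ | the content |
| probe$(\sigma,g)$ | in $\{0,\dots,q\}$ | "yes" if the content is not $\sigma$ |
| build$(r)$ | $r(x)$ | none |
| race$(r,\rho,\rho')$ | $\rho\,r(x)$ or $\rho\rho'$ | "win" if the content is not $\rho\rho'$ |
| stop$(g)$ | in $\{0,\dots,q\}$ | the run ends |

The command and its nonnegative numerical parameters are bounded functions of the state. The next state is a bounded function of the state and the answer. The functions $r\ge0$ and $g$ are bounded functions of $x$, the state and, except in a probe, the contents of the other work ports.

By alternating draw and release on a spare port, a controller can execute any fixed program on its words, one instruction per round.

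To store the state we add three *banks* of ports, arranged cyclically. Write the state as digits $s_1,\dots,s_n$ in base $\lfloor q/2\rfloor$, and put $s_0=0$. A bank has $k=2n+3$ ports: a mask port followed by pairs numbered $0,\dots,n$. It stores the state when both ports of pair $i$ have content $\beta+s_i$ for some $\beta$. The state is read from the pairs alone.

At the start of a round one bank is full and the others are empty. The round consists of $2k+1$ *moves*.

1. Fill or release the work port named by the command.
2. Fill the next bank in order. The mask port requests some $\beta\in\{0,\dots,\lfloor q/2\rfloor\}$. The pairs request $\beta+s_i'$, where the $s'_i$ are the digits of the next state.
3. Release the ports of the old bank in order.

The *reference bank* is the old bank until its first port is released, and the new bank afterwards. The occupancy of the bank ports thus runs through a cycle of patterns. Each pattern is a full reference bank together with either an initial segment of the next bank or a proper final segment of the previous bank.

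The pattern determines the reference bank. Moreover, changing one port of a pattern gives another pattern only if it gives the successor or the predecessor in the cycle. Indeed, any other change leaves no full bank, or three nonempty banks, or a partial bank of the wrong shape.

Put $H_\ell=q^3-\ell q$. The *nominal output* after $\ell$ moves is the constant $H_\ell$, with two exceptions. Immediately after the fill of a probe, it is $g(x)$ wherever the content differs from $\sigma$. After the fill of a stop it is $g(x)$.

Only two kinds of probes are allowed. Let $H$ be the nominal output before the probe, and let $S\subseteq X$ be a set whose membership test is a bounded function of $x$ and the state. The two kinds are

$$g(x)=H+2j-1-2m\,[x\in S],\qquad 1\le j\le m, \tag{3}$$

$$g(x)=H+(2\theta-1-2H)\,[x\in S],\qquad 1\le\theta\le t+1. \tag{4}$$

**Lemma 4.2.** *Suppose at most $q$ moves have been made.*

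*(i) For (3), $\varepsilon_z(g)<\varepsilon_z(H)$ if and only if $x_i\in S$ for at least $j$ indices $i$.*

*(ii) For (4), suppose that $S$ contains sample points and that they all have label $y$. Then $\varepsilon_z(g)<\varepsilon_z(H)$ if and only if $y<\theta$.*

*(iii) In both cases $|g(x_i)-y_i|$ differs from $H-y_i$ by at most $2m$.*

**Proof.** For (3), put $\Delta_i=g(x_i)-H$. The sum of squared errors changes by $2H\sum_i\Delta_i+O(m^3)$. If $s$ indices have $x_i\in S$, then $\sum_i\Delta_i=m(2j-1-2s)$. This is an odd multiple of $m$ and $H\ge q^3/2$, so it decides the sign.

For (4), the absolute error at a point of $S$ changes from $H-y$ to $H+y-2\theta+1$. The claims follow. □

### 4.2. *A block of instructions that enforces the moves*

We divide an slp into a *workspace*, consisting of the first $L-\lambda$ instructions, and a *head*, consisting of the last $\lambda$. Terminals and workspace instructions are called *outer nodes*.

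A *key block* starts with $0-q$ and then, $D$ times, multiplies by $q$ and subtracts a digit from $\{1,\dots,q\}$. Its last value $K$ is the *key*. Different digit strings give different keys, and $|K|\ge q^{D+1}$. The values in the block are negative and strictly decreasing. Each has the form $K/q^i+O(q)$ with $i\ge0$.

**Definition 4.3.** The head of a controller consists of the following parts, in this order.

*(i) Keys.* There is a key block, with key $K_j$, for each work or bank port $j$.

*(ii) Ports.* Port $j$ is one addition $p_j$. It is vacant when $p_j:=K_j+K_j$. It is *attached* to an outer node when one of its two wires points to that node instead, and its content is then the value of that node. Initially one bank is attached to constants that store the initial state. The other ports are vacant.

*(iii) Two judges.* These are disjoint copies of one slp that reads only $x$, constants, the $K_j$ and the $p_j$. A judge regards port $j$ as vacant if $p_j=2K_j$. Otherwise it regards it as occupied with content $p_j-K_j$. It makes the following tests:

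- each $K_j$ equals the value of a private copy of its key block;
- the bank ports form one of the patterns above;
- the two ports of each pair in the reference bank agree;
- the occupancy of the work ports is one that the schedule prescribes for this pattern and the stored state;
- the last move, if it was a fill, meets its request.

The stored state and the occupancy determine the number $\ell$ of moves made and the last move. The judge returns the nominal output if all tests succeed, and $q^4$ otherwise. Let $v$ and $v'$ be the outputs of the two judges.

*(iv) The seal.* Two more key blocks, with keys $K'$ and $K''$, are followed by

$$A:=(v+K')+K'',\qquad A':=(0-K')-K'',$$

$$C:=((A+A')-v')+1,\qquad u_L:=A+C*A'.$$

By remark 2.1, $\lambda$ is an absolute constant for a fixed controller. We omit unused instructions from the judges, so that the whole head is effective. When $v=v'$ the seal returns $v$.

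**Definition 4.4.** Given a workspace and a sequence of proposals, the *guided run* carries out exactly the following proposals:

- every proposal on a wire of a free instruction;
- when a release is due, the proposal that returns the attached wire to its key;
- when a fill is due, any proposal that attaches the port to an outer node meeting the request at all sample points, without overflow in the workspace. For a probe we also require that the empirical error of the nominal output decrease.

The guided run does not depend on the digits of the keys. It is *regular* as long as the following conditions hold.

**(R1)** At most $q$ moves have been made. All contents lie in $[0,2^L)$, each answer is the same at all sample points, and the function $g$ of a stop has values in $Y$.

**(R2)** Occupied bank ports, and ports filled by draw, probe or stop, are attached to constants.

**(R3)** While the last move is the fill of a probe, the target of every proposal is a constant different from $\sigma$.

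**Lemma 4.3.** *Let the keys be uniform and independent of each other, of the workspace and of the proposals. Except with probability $O(1/q)$, the individual evolving under the rule of section 3 coincides with the guided run during the first $q^{\kappa+3}$ steps, for as long as the latter is regular, up to and including its stop.*

**Proof.** Fix the guided run and argue by induction on the steps. For one step and one sample point, each assertion below marked "almost always" fails for a fraction $O(q^{3-D})$ of the keys. The total failure probability is then $O(q^{\kappa+3}\,m\,q^{3-D})=O(1/q)$.

Contents are nonnegative and keys are negative, so the judges of the current individual read the ports correctly. The values in its head have $O(L)$ bits and do not overflow. Its output $o$ at a sample point is therefore the nominal one, and $|o|\le q^3+q$.

Call a value *large* if its absolute value is at least $2q^3$. A mutant is rejected if its output is unchanged or large at every sample point. It is also rejected if it overflows. Finally, it is rejected if it outputs $q^4$ at a single sample point, since $(q^4-t)^2>4mq^6$.

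Both processes accept all proposals on free instructions. We examine the others.

*Case 1: a key block of part (i) or (iv).* Only the key is read from such a block. Wherever some $K_j$ changes, both judges return $q^4$. A change of $K'$ or $K''$ cancels in $A+A'$ and leaves the output unchanged.

*Case 2: the first judge, or the instructions of the seal that compute $A$ and $A'$.* Here $v'=o$, and one of $A,A'$ is unchanged. We have

$$u_L-o=(A+A'-o)(1+A').$$

If $A'$ is unchanged, the second factor has absolute value at least $q^D$. If $A$ is unchanged, the factors differ by $A-o-1=K'+K''-1$, so one of them has absolute value at least $q^D$. Both are integers. Hence the output is unchanged or large.

*Case 3: the second judge, the three instructions that compute $C$ from $A,A',v'$, or the wire that reads $C$.* The output becomes $o+(\tilde C-1)A'$ for some integer $\tilde C$. It is unchanged or large.

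*Case 4: the three remaining wires of the seal.* The output becomes $A+\xi$ or $\xi+A'$, where $\xi$ is the value of the new target. If $\xi$ is independent of $K'$ or of $K''$, the output is almost always large. The only possible targets whose values depend on both keys are $A$, $A'$ and $C*A'$. They give the output $o$, $2A$ or $2A'$.

*Case 5: a port or an effective workspace instruction.* We first check that, almost always, the judges of the mutant regard port $j$ as vacant only when both its wires point to $K_j$.

Suppose one wire points to $K_j$ and the other to a different node, with value $\xi$. Then $\xi$ is independent of $K_j$ or is an earlier value of its block, so almost always $\xi\ne K_j$.

Otherwise the wires carry the value $\xi_0$ of an outer node and some value $\xi$. We must exclude $\xi_0+\xi=2K_j$. This is immediate if $\xi$ is independent of $K_j$. If $\xi=K_j/q^i+O(q)$, the equation confines $K_j$ to $O(q)$ values.

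*Case 5a: the occupancy is unchanged.* By (R2), a workspace mutation changes only the contents of ports filled by build or race. A port mutation changes only one content. Thus, at each sample point, either a pair of the reference bank disagrees or the stored state is unchanged. The output is then $o$ or $q^4$, unless the mutated port has just been filled by a probe.

In that situation (R3) makes the new target a constant other than $\sigma$. If it replaces the key, the content exceeds $q$ and the output is $q^4$. Otherwise the output is $g$. After the answer "yes" nothing has changed. After the answer "no" the mutant is rejected provided that $\varepsilon_z(g)\ge\varepsilon_z(H-q)$, and this holds by lemma 4.2(iii), since $2m<q$.

*Case 5b: the occupancy of one port changes.* Suppose the change is neither the move that is due nor the reversal of the last move. Then the judges return $q^4$. For bank ports this is the property of the cycle noted in section 4.1, and for work ports it is the fourth test.

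Reversing a fill restores the previous output, whose fitness was larger. Reversing a release gives $H_{\ell-1}$ or $q^4$ at every point. This also covers the initial configuration, whose predecessor in the cycle has $\ell=-1$. So reversals are rejected.

It remains to consider the move that is due. If a fill uses a target in the head, the content is either negative or a one-to-one function of another key. It almost always violates the request, which allows at most $q+1$ nonnegative values. If the target is an outer node that violates the request somewhere, the output there is $q^4$.

In the remaining cases the mutant overflows in the workspace or has the next nominal output. For the fill of a probe, both processes apply the same fitness test. For every other move fitness decreases: $H_\ell$ drops by $q$, lemma 4.2(iii) covers the move after a probe, and a stop gives fitness at most $t^2$. □

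### 4.3. *Drift of the non-effective code*

From now on we work with the guided run. Fix a moment at which a fill becomes due. A *trial* redraws all free wires independently and uniformly, and chooses a uniform admissible target for the port.

The *graft* of the trial is this target together with the free instructions that it would make effective, including their positions and wires. The trial *succeeds* if the guided run would carry out the fill. Success depends only on the graft. The *mass* of a set of grafts is its probability in one trial.

A given graft with $n$ instructions has $2n+1$ wires, counting that of the port. Its mass lies between

$$(q+L+1)^{-2n-1}\quad\text{and}\quad q^{-2n-1}. \tag{5}$$

The *cost* of a graft is the number of its wires whose target is not a constant. We have

$$\Pr(\text{cost}\ge j)\le(4L/q)^j. \tag{6}$$

To see this, reveal the wires one at a time, starting from the port. Each non-constant target adds at most two wires to be revealed. So cost at least $j$ requires $j$ non-constant targets among the first $2j-1$ wires, and each has conditional probability at most $L/q$.

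**Lemma 4.4.** *Suppose a trial succeeds with probability $w\ge q^{-\kappa}$. Whatever the current targets of the free wires, up to a negligible error in total variation, the fill occurs within $q^{\kappa+2}$ steps and its graft is distributed as that of a trial conditioned on success.*

**Proof.** Call a proposal on either wire of the port an *attempt*. Continue the process without carrying out any attempt, and consider the first $M=\lceil(\ln q)/w\rceil$ attempts. They take at most $2LM$ steps in expectation, so Markov's inequality gives the time bound.

Between consecutive attempts, a given free wire is redrawn with probability at least $1/5$. Except with probability $2LM(4/5)^L$, every free wire is therefore redrawn between attempts $j-L$ and $j$, for all $L<j\le M$. Call this event $\mathcal E$.

Call attempt $j$ *close* if $j\le L$, or if one of the preceding $L$ attempts had a free target. Form a second sequence of attempts with the same targets, using an independent uniform copy of the free wires at every close attempt. If $\mathcal E$ fails, use such copies at all attempts.

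Condition on the sequence of selected wires and on the targets of the attempts. On $\mathcal E$, the actual free wires are uniform at each attempt $j>L$. At the attempts that have a free target and are not close, they come from disjoint sets of redrawings. Hence the second sequence consists of independent trials. It contains a success except with probability $1/q$.

The two sequences have the same first success unless some close attempt with a free target succeeds in one of them. A free target occurs among the first $L$ attempts with probability at most $L^2/q$. For $j>L$, being close has probability at most $L^2/q$ and is independent of the target of attempt $j$. So the probability that $\mathcal E$ holds and attempt $j$ causes a discrepancy is at most $2wL^2/q$. The sum over $j\le M$ is $O(L^2\log q/q)$, which is negligible. □

We shall use the following consequence. Suppose a request has random parameters, and certain *intended* successful grafts always have mass at least $w_0\ge q^{-\kappa}$. If some other successful grafts have expected mass at most $w_1$, then the fill uses one of these with probability at most $w_1/w_0$, up to a negligible term.

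### 4.4. *Outcome of the commands*

Mutation never changes the function of an instruction. Call the workspace *typical* if the following two conditions hold.

- For every $0\le h\le L-\lambda$, the number of multiplications in the workspace after position $h$ is within $L^{2/3}$ of $(L-h)/4$.
- Any $B$ consecutive positions contain every sequence of $\nu$ functions as a subsequence.

A random workspace is typical except with negligible probability. This follows from Hoeffding's inequality [19] for the first condition, and by cutting the $B$ positions into groups of $\nu$ for the second.

A parameter is *fresh* if it is independent of the effective code and of the other data of the command.

**Lemma 4.5.** *Let the workspace be typical, with at most $\sqrt L$ effective instructions. Up to a negligible error, each of the following moves is made within $q^{\kappa+2}$ steps and has the stated outcome.*

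*(i) A release takes place. A draw, a stop or a mask port is attached to a uniform constant of the requested range. The other bank ports are attached to constants.*

*(ii) A probe with fresh uniform $\sigma\in\{0,\dots,q\}$ is attached to a constant, and (R3) holds until the next move. The answer is "yes" if and only if $\varepsilon_z(g)<\varepsilon_z(H)$.*

*(iii) Consider a build of the function (2), for an assignment of lemma 4.1, with fresh uniform $\mu$. Suppose all effective workspace instructions have positions at most $h_0\le L/2$. Then the graft has at most $\nu$ instructions. Its last instruction is the only terminal or effective workspace instruction that equals $r$ on the sample. With probability at least $1/(3L^\nu)$ its position is at most $h_0+B$.*

*(iv) Let $r\ge q^4$, and let $u_h$ be the only terminal or effective workspace instruction that equals $r$ on the sample. Let $\rho,\rho'$ be fresh independent uniform primes in $(q/2,q]$. Then the graft of race$(r,\rho,\rho')$ is a single instruction. The answer is the same at all sample points, and it is "win" with probability*

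$$\varphi(h)+O(L^{-1/3}),\qquad\text{where}\quad\varphi(h)=\frac{L-h}{2L-h}.$$

**Proof.** (i) The proposal needed for a release has probability at least $1/(8Lq)$ in each step.

For a requested range, the constants have mass at least $1/3$, and all other grafts together have mass at most $L/q$.

For a request $\beta+s_i'$, the constant has mass at least $1/(2q)$. Any other given graft has this value at $x_1$ with probability at most $2/q$ over $\beta$. The successful non-constant grafts therefore have expected mass at most $2L/q^2$.

(ii) If $\varepsilon_z(g)<\varepsilon_z(H)$, every constant succeeds, and the port receives one different from $\sigma$ except with negligible probability.

Otherwise the constant $\sigma$ still succeeds, and every successful graft takes the value $\sigma$ at some sample point. The non-constant ones have expected mass at most $(L/q)(m/q)$, against at least $1/(2q)$ for $\sigma$.

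The next move fills a mask port and takes $O(L)$ steps in expectation. Each step violates (R3) with probability $O(L/q)$.

(iii) The positions $h_0+1,\dots,h_0+B$ are free and follow all the nodes needed in (2). Since the workspace is typical, an slp for (2) fits there. By (5), $w\ge(2q)^{-2n_0-1}\ge q^{-\kappa}$. By (6), the grafts with more than $\nu$ instructions have mass at most $q^{-\nu/2}\le w/q$.

Except with probability $L/q$ over $\mu$, the value $r(x_1)$ differs from $x_1$ and from the value there of every effective workspace instruction. It also exceeds $q$. So we may assume that every successful graft contains an instruction.

Let $a_j$ be the probability that, in a trial, the free instruction $u_j$ computes $r$ on the sample without overflow. Then $w\ge\sum_ja_j/(2q)$. For such a $u_j$ to occur in a graft other than as its last instruction, a later free wire must point to it and the target of the port must be non-constant. These three events are independent. The successful grafts that compute $r$ twice thus have mass at most

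$$\sum_ja_j\cdot\frac{2L}q\cdot\frac Lq\le\frac{4L^2}{q}\,w .$$

Finally, for each sequence of at most $\nu$ functions, fix one occurrence of it in the positions $h_0+1,\dots,h_0+B$. Move each successful graft with at most $\nu$ instructions to the occurrence of its own sequence. All wires remain admissible and all values are preserved, so the new graft succeeds. It has at most $L^\nu$ preimages, and by (5) each has at most twice its mass. Hence the successful grafts inside these positions have mass at least $w/(3L^\nu)$.

(iv) There are $\Omega(q/\log q)$ primes in $(q/2,q]$, so we may assume $\rho\ne\rho'$. The intended grafts are a free multiplication of $u_h$ and $\rho$ after position $h$, and a free multiplication of $\rho$ and $\rho'$ anywhere. Each has two argument orders, and each order has mass $(1+O(L/q))q^{-3}$. The two kinds have $(L-h)/4+O(L^{2/3})$ and $L/4+O(L^{2/3})$ possible positions. This gives the stated probability, once we exclude the other grafts.

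*Cost at least 3.* These grafts have mass $O(L^3/q^3)$. Each meets the request at $x_1$ with probability $O(\log q/q)$ over the primes. The expected successful mass is $O(L^3\log q/q^4)$, which is negligible relative to $q^{-3}$.

*Cost at most 2, with value $\rho\rho'$ at some sample point.* A given graft has this property with probability $O(m\log^2q/q^2)$. Except with negligible probability, neither $x$ nor an effective workspace instruction has it. A single instruction with constant arguments has it only if it is intended. The grafts of cost 2 contribute an expected mass $O(L^2m\log^2q/q^4)$, again negligible relative to $q^{-3}$.

*Cost at most 2, with value $\rho r$ at all sample points.* A graft of this cost built only from constants has absolute value at most $q^3$, so it is not of this kind. The graft is therefore $u$, or one operation on $u$ and a constant $c$, where $u$ is $x$ or an effective workspace instruction. Fix $u$ and evaluate at $x_1$.

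- Since $r\ge q^4$, the forms $u$, $u\pm c$ and $c-u$ equal $\rho r$ for at most two values of $\rho$ altogether.
- The form $c//u$ is too small.
- If $u//c=\rho r$, then $c\ge1$ and $\lfloor u/r\rfloor=c\rho\le q^2$. This fixed positive integer has at most two prime factors above $q/2$.
- If $uc=\rho r$ and $c\ne\rho$, then $1\le c<2\rho$. So $\rho/c$ is the reduced form of $u/r$, which determines $\rho$.
- If $c=\rho$ and $uc=\rho r$ on the whole sample, then $u=u_h$ and the graft is intended.

Only $O(L)$ primes $\rho$ allow an unintended graft of this kind, and drawing one of them has negligible probability. □

### 4.5. *A controller that runs a learner*

A new instruction must come after those it uses. If successive builds fell at uniform positions, each would consume about half of the remaining room, and only $O(\log L)$ could be chained. The races overcome this by letting the controller measure where a build has fallen.

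Write $z'\sim z^t$ for a list of $t$ examples drawn independently and uniformly from $z$.

**Lemma 4.6.** *There is one controller with the following property. For every consistent sample $z$ and every $t$-learner $\pi$ it has an initial state such that, from a random workspace and up to an error $O(q^{-1/4})$ in total variation, the guided run is regular and stops within $q^{\kappa+3}$ steps. Its final nominal output equals $h_{\pi,z',\omega}$ on the sample, where $z'\sim z^t$ and $\omega$ is uniform and independent.*

**Proof.** The nonzero differences $x_i-x_j$ have fewer than $tm^2$ prime divisors in all. So there is a prime $p\le(tm^2)^2\le q$ modulo which distinct sample inputs are distinct. The initial state contains $t,\pi,p$ and the parameters $J,L,B,m$.

**Random choices.** Draws provide the bits of $\omega$ and the parameters $\sigma$ and $\mu$. They also provide uniform elements of $\{1,\dots,m\}$, with error at most $m/q$.

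To obtain a prime in $(q/2,q]$, draw candidates until one passes $O(\log q)$ Miller-Rabin tests. A prime passes every test, and an odd composite passes for at most a quarter of the bases [20]. This gives a uniform prime, up to a negligible error, with a fixed number of words and $(\log q)^{O(1)}$ rounds.

Each parameter is drawn just before its command, with no change of the effective workspace in between. It is therefore fresh.

**Reading an example.** Choose $j\in\{1,\dots,m\}$ uniformly. By binary search with probes (3), find the least $a$ such that at least $j$ indices $i$ satisfy $x_i\bmod p\le a$. Then $a$ is the residue of a uniformly chosen sample point. All examples with this residue are identical, by consistency and the choice of $p$.

Probes (3) with threshold $1$ and sets

$$S=\{x:\ x\bmod p=a,\ \ x\bmod d=b\}$$

find the residue of this input modulo each $d\le2t$. Probes (4) with $S=\{x: x\bmod p=a\}$ find its label. The answers are correct by lemmas 4.2 and 4.5(ii). In this way the controller generates the word $W$ of lemma 4.1 one symbol at a time, without storing it.

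**Making an assignment.** Each register is kept in a work port, and the state remembers the port and the mask. We maintain the invariant that, before assignment number $i$, all effective workspace instructions have positions at most $h_0=2(i-1)B$. Note that $2JB\le L/2$. The controller repeats the following until it keeps a candidate.

1. Draw $\mu$ and build the function $r$ of (2) in a spare port.
2. Run $L$ races on $r$ with fresh primes, releasing the race port after each.
3. Keep the candidate if the fraction of wins is at least $\varphi(h_0+3B/2)$. Otherwise release it.

When a candidate is kept, the former port of the register, if any, is released.

On $[0,L]$ we have $\varphi'\le-1/(4L)$. So if the position $h$ of the candidate is at most $h_0+B$ or exceeds $h_0+2B$, then $\varphi(h)$ is at distance at least $B/(8L)\ge1/(40J)$ from the threshold. The bias in lemma 4.5(iv) is only $O(J^{-4/3})$. By Hoeffding's inequality, except with probability $e^{-\Omega(J^2)}$, the candidate is kept in the first case and released in the second.

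A released candidate becomes free again, since no other port depends on its new instructions. A kept candidate has all its instructions at positions at most $h$. The invariant is therefore preserved. At any time at most $\nu(J+1)+1\le\sqrt L$ workspace instructions are effective.

By lemma 4.5(iii), except with probability $e^{-\Omega(L)}$, each assignment needs at most $L^{\nu+1}$ candidates.

**Conclusion.** The controller makes the assignments of lemma 4.1, generating $W$ as it goes. It then issues stop$(g)$, where $g$ is the unmasked content of the result register.

The number of rounds is at most $JL^{\nu+2}(\log q)^{O(1)}\le L^{\nu+3}=q^{1/4}$. Each round contributes a negligible error, so the total error is $O(q^{-1/4})$. Outside this error, lemma 4.5 gives (R2), (R3) and the agreement of the answers. The contents have $O(J)$ bits, so (R1) holds as well. The run takes at most $(2k+1)q^{1/4}q^{\kappa+2}\le q^{\kappa+3}$ steps. □

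**Proof. (of Main Theorem 4.1)** Let $\pi$ minimize $e(\pi)$, and put

$$G(z)=\mathbb E_{z'\sim z^t,\ \omega}\ \varepsilon_z(h_{\pi,z',\omega})\ \in[0,t^2].$$

Fix a consistent sample $z$. By Markov's inequality, $\varepsilon_z(h_{\pi,z',\omega})\le G(z)+1/t$ with probability at least $1/(t^3+1)$.

The initialization produces any prescribed instruction with probability at least $q^{-3}$. So, with probability at least $q^{-3\lambda}$, an initial individual ends in a head for the controller and initial state of lemma 4.6. All such heads are equally likely. Conditioned on this event, the keys are therefore uniform and the workspace is random and independent of them.

By lemmas 4.3 and 4.6, this individual reaches fitness at most $G(z)+1/t$ within $q^{\kappa+3}$ generations with conditional probability at least

$$\frac1{t^3+1}-O(q^{-1/4})\ge\frac1q .$$

Choose $c_3$ so that $N\ge\max\{q^{\kappa+3},\ t\,q^{3\lambda+1}\}$. Given $z$, the individuals evolve independently and their fitness never increases. Clipping does not increase the empirical error. Hence, except with probability $e^{-t}$,

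$$\varepsilon_z(\hat h)\le G(z)+1/t. \tag{7}$$

Now let $z$ be random. The quantity $G(z)$ is an average over $(t+1)$-tuples of indices, and each tuple of distinct indices contributes $e(\pi)$ in expectation. Thus $\mathbb E\,G(z)\le e(\pi)+t^2(t+1)^2/m$. Changing one example changes $G(z)$ by at most $t^2(t+1)/m$. McDiarmid's inequality [21] gives

$$\Pr\Big(G(z)>\mathbb E\,G(z)+\frac1{2t}\Big)\le\exp\Big(-\frac{m}{2t^6(t+1)^2}\Big).$$

Since $m\ge t^{24}$, except with probability $e^{-t}$,

$$G(z)\le e(\pi)+1/t. \tag{8}$$

Finally, there are at most $q^{3L}$ slp's of length $L$ (compare [2, Proposition 2.1]). Their clipped predictors have squared errors in $[0,t^2]$. By Hoeffding's inequality and a union bound, except with probability $q^{3L}e^{-2m/t^6}\le e^{-t}$,

$$\varepsilon(\hat h)\le\varepsilon_z(\hat h)+1/t. \tag{9}$$

Inequalities (7), (8) and (9) give (1). □

Identifying a string of $n$ bits with an integer, we obtain a characterization of the Boolean classes that the algorithm learns.

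**Corollary 4.1.** *A class of Boolean functions on $\{0,1\}^n$ is PAC learnable in polynomial time, with hypotheses that can be evaluated in polynomial time, if and only if $GP(L,q,N)$ PAC learns it for some computable choice of $t,m,L,q,N$ given by polynomials in $n$ and in the inverses of the accuracy and confidence parameters.*

**Proof.** With such parameters, GP is itself a polynomial time learner. Conversely, let $\eta$ be the desired accuracy. Run a polynomial time learner with accuracy and confidence parameters $\eta/4$. Its expected error is at most $\eta/2$, and it is a $t$-learner for all $t$ beyond some polynomial. Take such a $t\ge6/\eta$ with $3e^{-t}$ below the confidence parameter, and apply theorem 4.1. Since $\hat h$ is integer valued, its probability of misclassification is at most $\varepsilon(\hat h)\le\eta$. □

**Remark 4.1.** The corollary includes the parity functions, which are not evolvable in Valiant's model [11]. There is no conflict, because fitness is here computed exactly on a fixed sample.

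The corollary also limits what lower bounds can be expected. If $P=NP$, every class of circuits of a given polynomial size is PAC learnable in polynomial time [22]. A proof that this GP algorithm fails on one such class for all polynomial parameter settings would therefore prove $P\ne NP$.

## 5. Conclusions and Future Research

We have determined, up to polynomial factors, the learning power of a mutation-only GP algorithm on integer straight line programs. From a uniformly random population, and on consistent samples with polynomially bounded labels, it matches every efficient learner. The proof depends on features of slp's highlighted in [2]. Reuse of subexpressions lets a long computation be written compactly and lets the head check itself. Non-effective code supplies the new instructions.

The theorem does not explain the short runs observed in practice. Its exponents are enormous, and the individuals it follows have very poor fitness until their last move. They survive because each competes only with its own offspring. The argument therefore does not extend to slp-crossover with the replacement scheme of [2].

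It remains open whether universality survives such competition, the acceptance of neutral mutations in effective code, a fixed set of constants, or real division in place of integer division. It is also open whether a comparable theorem holds for trees. A negative answer would separate the two representations by what they can learn.
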